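\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sS}{\mathscr{S}}
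\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Optimal Liquidation in Target Zone Models: a Sharp Regularity Threshold at the Barrier for Backward SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliott, Qiu and Wei showed that the value function of a liquidation problem with a reflected factor solves a superparabolic Neumann problem for a backward stochastic partial differential equation (BSPDE) on a half-line, with two square integrable space derivatives. We determine how far this regularity can be improved. Let $\varrho$ bound the share of the factor's variance at the barrier that comes from the noise driving the coefficients, and put $\nu_*=\pi/(\pi+2\arcsin\varrho)$. For spatially smooth coefficients, the value function has every Sobolev order below $5/2+\nu_*$, up to the barrier and at almost every time. If the volatilities at the barrier are constant and the share equals $\varrho>0$, this is sharp. Indeed, for a Baire generic random risk aversion coefficient that is smooth in time and space with bounded derivatives, the order $5/2+\nu_*$ fails almost surely at almost every time, and the H\"older exponent is exactly $2+\nu_*$. For the Dirichlet problem with constant coefficients the threshold is $3/2+\nu_*$. We also construct smooth bounded coefficients for which the initial value function is not twice differentiable at the barrier.
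\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space carrying Wiener processes $W$ and $B$ and a Poisson random measure $\Pi$ on $[0,T]\times\cZ$ with finite intensity $dt\,\mu(dz)$. The three are independent, and $(\sF_t)$ is the augmented filtration of $W$ alone. In the model of Elliott, Qiu and Wei \cite{EQW}, an investor who holds $x$ shares at time $t$ chooses a trading rate $\xi$ and dark pool orders $\hat\xi$. These are $q$-integrable and predictable with respect to the full filtration, where $q>1$. The aim is to minimize the conditional expectation of
\begin{equation}\label{cost}
\int_t^T\Big(\eta_r(y_r)|\xi_r|^q+\lambda_r(y_r)|x_r|^q+\int_{\cZ}\gamma_r(y_r,z)|\hat\xi_r(z)|^q\,\mu(dz)\Big)dr
\end{equation}
subject to
\[
\left\{\begin{aligned}
dx_r&=-\xi_r\,dr-\int_{\cZ}\hat\xi_r(z)\,\Pi(dr,dz),&& x_t=x,\quad x_T=0,\\
dy_r&=\beta_r(y_r)\,dr+\sigma_r(y_r)\,dW_r+\bar\sigma_r(y_r)\,dB_r+dL_r,&& y_t=y.
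\end{aligned}\right.
\]
Here $L$ reflects the factor at a barrier, which we place at $0$, so the factor lives in $\cD=[0,\infty)$. All coefficients are $(\sF_t)$-predictable. It is proved in \cite{EQW} that the value function is $u_t(y)|x|^q$, where
\begin{equation}\label{HJB}
\left\{\begin{aligned}
-du&=\big[\alpha D^2u+\sigma^*D\psi+\beta Du+\lambda+N(\cdot,u)\big]dt-\psi\,dW_t\quad\text{on }[0,T)\times\cD,\\
Du_t(0)&=0,\qquad u_T=\infty .
\end{aligned}\right.
\end{equation}
In this equation $\alpha=\frac12(|\sigma|^2+|\bar\sigma|^2)$, $q^*=q/(q-1)$, and
\[
N_t(y,u)=-\frac{u^{q^*}}{(q^*-1)\eta_t(y)^{q^*-1}}-\mu(\cZ)u+\int_{\cZ}\frac{\gamma_t(y,z)\,u}{(\gamma_t(y,z)^{q^*-1}+u^{q^*-1})^{q-1}}\,\mu(dz).
\]

After multiplication by a weight, the solution of \cite{EQW} lies in a space $\cM^1$, which gives $u_t\in H^2_{loc}$ for almost every $t$. The authors point out that this is too little for the available It\^o-Kunita-Wentzell formula, and they verify optimality by another route. One may ask how much more regularity smooth coefficients would give. If the coefficients are deterministic and smooth, Schauder theory makes $u$ smooth up to the barrier for $t<T$. For superparabolic BSPDEs without a boundary, the spatial regularity of the solution also increases with that of the data; see \cite{DM,DQT} and, for Schauder estimates, \cite{LTY}.

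Much less is known at a boundary. Du and Tang \cite{DT} proved $H^2$ regularity for the Dirichlet problem. Their higher order estimates carry weights that vanish on the boundary, and they remark that further unweighted regularity seems out of reach. Bayraktar and Qiu \cite{BQ} differentiated the Neumann problem and applied \cite{DT} to obtain $H^3$ regularity, assuming that $\sigma$ vanishes on the boundary. We know of no estimate up to the boundary beyond these orders for $\sigma\ne0$ there, and of no matching obstruction. For \emph{forward} SPDEs with gradient noise, loss of regularity at an absorbing boundary was shown by Krylov \cite{Kr}. Bush et al.\ \cite{BHHJR} and Ledger \cite{Le} studied that equation through two correlated particles in a wedge, and Ledger obtained sharp weighted estimates in terms of the angle. We borrow this idea. A weighted theory for the forward Neumann problem was recently given by Kim and Ryu \cite{KimRyu}.

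In this work we find the threshold for \eqref{HJB}. For spatially smooth coefficients the solution lies in $\cM^k$ for every
\[
k<\frac32+\frac{\pi}{\pi+2\arcsin\varrho},\qquad\text{where}\quad \varrho=\esssup_{\omega,t}\frac{|\sigma_t(0)|^2}{2\alpha_t(0)}.
\]
When $\sigma_t(0)\ne0$ and $\bar\sigma_t(0)$ are constant, the endpoint fails for a generic smooth bounded $\lambda$. It fails for almost every $(\omega,t)$, so no change in the integrability in $\omega$ or $t$ can restore it. Consequently the space $\cM^1$ of \cite{EQW} can be replaced by $\cM^2$ for all smooth superparabolic models, and there is no $k>2$ for which the same is true of $\cM^k$.

The positive result comes from an identity for the Laplace transform of the adjoint equation along rays in the complex plane. The same identity gives an estimate at the critical exponent, one spatial scale at a time. For the negative result we build explicit solutions from killed particles and a harmonic function of the wedge, and superpose them with random signs. The critical estimate allows us to smooth their sources and to control the nonlinearity.

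Section 2 states the assumptions and the main theorem. Section 3 treats the Dirichlet problem with coefficients independent of $y$. Section 4 proves upper and lower bounds for linear Neumann problems, and Section 5 applies them to \eqref{HJB}. The appendix states the results that we quote.

\section{Preliminaries and main result}

We write $H^s=H^s(\cD)$ for the $L^2$-Sobolev space of real order $s\ge0$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\cD)$. The space $H^2_{ul}$ has the norm $\sup_{n\ge0}\|\cdot\|_{H^2(n,n+1)}$. Its elements are bounded multipliers of $H^s$ for $0\le s\le2$. For $0\le s<1/2$, extension by zero and odd extension are bounded from $H^s$ to $H^s(\bR)$, and Hardy's inequality $\|y^{-s}g\|_{L^2(0,b)}\le C\|g\|_{H^s(0,b)}$ holds \cite[Chapter 1, Section 11]{LM}.

Let $\tau\in(0,T)$ and let $V$ be a Banach space. The space $\sL^p(V)$ consists of the predictable elements of $L^p(\Omega\times[0,\tau];V)$. The space $\sS^p(V)$ consists of the continuous adapted processes with $\sup_{t\le\tau}\|v_t\|_V\in L^p(\Omega)$. The space $\sM^2(V)$ is defined by the norm
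\[
\Big(\esssup_\omega\sup_{t\le\tau}E\Big[\int_t^\tau\|v_r\|_V^2\,dr\,\Big|\,\sF_t\Big]\Big)^{1/2}.
\]
Put $\bH^s=\sL^2(H^s)$. We extend the spaces of \cite{EQW} to real $k\ge0$ by setting
\[
\cH^k=\big(\sS^2(H^k)\cap\bH^{k+1}\big)\times\bH^k,\qquad
\cM^k=\big(\sS^\infty(H^k)\cap\sM^2(H^{k+1})\big)\times\sM^2(H^k).
\]
The $\bP\otimes dt$-measure of a set $A$ is $|A|$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega\times[0,\tau])$. The weight is $\theta(y)=(1+y^2)^{-1}$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{ass}\label{ass}
The coefficients are predictable and defined for $y\in\bR$. The following bounds are uniform in $(\omega,t)$.
\begin{enumerate}[({A}1)]
\item (The assumptions of \cite{EQW}) The functions $\beta,\sigma,\bar\sigma,\eta,\lambda$ are bounded by $\Lambda$. They and $\gamma(\cdot,z)$ are $\Lambda$-Lipschitz in $y$. Moreover $\lambda\ge0$, $\gamma\in[0,\infty]$, $\eta\ge\kappa_0>0$ and $|\bar\sigma|^2\ge\kappa>0$.
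\item (Smoothness) The functions $\sigma,\bar\sigma$ are bounded in $C_b^3(\cD)$, and $\beta,\lambda$ are bounded in $C_b^2(\cD)$. For every $R>1$, $N$ is bounded in $C^3_b(\cD\times[1/R,R])$.
\end{enumerate}
\end{ass}

The condition on $N$ holds, for instance, if $\eta$ is bounded in $C_b^3$ and $\gamma$ does not depend on $y$. For the lower bounds we also use the following condition.
\begin{enumerate}
\item[(A3)] The values $\sigma_t(0)=\sigma_0\neq0$ and $\bar\sigma_t(0)=\bar\sigma_0$ do not depend on $(\omega,t)$. We then write $\alpha_0=\alpha_t(0)$.
\end{enumerate}
By (A1), the number $\varrho$ defined in the introduction lies in $[0,1)$. Set
\begin{equation}\label{angle}
\vartheta=\frac\pi4+\frac12\arcsin\varrho,\qquad \nu_*=\frac{\pi}{4\vartheta}=\frac{\pi}{\pi+2\arcsin\varrho}\in\Big(\frac12,1\Big].
\end{equation}
Thus $\cos2\vartheta=-\varrho$ and $\cos(2\nu_*\vartheta)=0$. Under (A3) we have $\nu_*<1$.

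Let $\bX$ be the Fr\'echet space of predictable fields $\lambda$ with paths in $C^\infty([0,T]\times\cD)$ for which all the norms $\esssup_\omega\|\lambda\|_{C^n_b([0,T]\times\cD)}$ are finite. Let $\bX_+$ be the open subset of fields that are bounded below by a positive constant. When needed, such fields are extended evenly to $y<0$.

\begin{thm}\label{main}
Under Assumption \ref{ass}, let $(u,\psi)$ be the solution of \eqref{HJB} that gives the value function (Theorem \ref{A-EQW}).
\begin{enumerate}[(i)]
\item (Regularity). For every $\tau<T$ and $0\le k<\frac32+\nu_*$, we have $(\theta u,\theta\psi)\in\cM^k$ on $[0,\tau]$.
\item (Sharpness). Suppose that (A3) holds, and fix all coefficients except $\lambda$. There is a dense $G_\delta$ set of $\lambda\in\bX_+$ with the following property. For $\bP\otimes dt$-a.e.\ $(\omega,t)$ and every $b>0$,
\[
u_t\in H^r(0,b)\quad\Longleftrightarrow\quad r<\tfrac52+\nu_*,
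\]
and $u_t$ belongs to $C^{2+\nu}([0,b])$ for every $\nu\in(0,\nu_*)$ and for no $\nu>\nu_*$.
\item (No classical solution). Suppose that $\beta=0$ and that $\sigma\ne0$, $\bar\sigma$, $\eta$, $\gamma$ are constants. There is $\lambda\in\bX_+$ such that
\[
0=\liminf_{y\downarrow0}\frac{Du_0(y)}{y}<\limsup_{y\downarrow0}\frac{Du_0(y)}{y}<\infty .
\]
\end{enumerate}
\end{thm}

\begin{rmk}
If $\sigma=\bar\sigma=1$, then $\nu_*=3/4$. The Sobolev and H\"older thresholds in (ii) are then $13/4$ and $11/4$. As $\varrho\uparrow1$ they decrease to $3$ and $5/2$. We do not decide whether $u_t\in C^{2+\nu_*}$, and we make no claim of sharpness without (A3). The Dirichlet problem is treated in Corollary \ref{cor-D}.
\end{rmk}

\section{Boundary estimates for the Dirichlet problem}

In this section $\alpha_t$ and $\sigma_t$ are bounded predictable processes that do not depend on $y$. We assume $2\alpha_t\ge\kappa$ and $|\sigma_t|^2\le2\varrho\alpha_t$ for some $\varrho\in[0,1)$, and define $\vartheta,\nu_*$ by \eqref{angle}. For $g\in\bH^0$, Lemma \ref{A-lin} gives a unique solution $(w,\zeta)\in\cH^1$ of
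\begin{equation}\label{Dir}
-dw=[\alpha D^2w+\sigma^*D\zeta+g]\,dt-\zeta\,dW_t,\qquad w_t(0)=0,\qquad w_\tau=0.
\end{equation}
We measure its deviation from a linear function near the boundary by
\[
\Delta_\delta w=2w(\delta)-w(2\delta),\qquad 0<\delta\le1.
\]

\begin{thm}\label{thm-D}
\begin{enumerate}[(i)]
\item If $0<s<\nu_*-\frac12$, then $\|(w,\zeta)\|_{\cH^{1+s}}\le C\|g\|_{\bH^s}$.
\item If $|\sigma_t|^2\equiv2\varrho\alpha_t$ and $\nu_*-\frac12<s<\frac12$, then $\|\Delta_\delta w\|_2\le C\delta^{1+\nu_*}\|g\|_{\bH^s}$, with $C$ independent of $\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: The adjoint equation.} Let $a$ be a real predictable process with $\|a\|_2\le1$. Let $G$ be a simple predictable process with components in $C_c^\infty((0,\infty))$. Regard $\Delta_\delta$ as an element of $H^{-1}$. By \cite{KR}, the equation
\[
dp=[\alpha D^2p+a\Delta_\delta]\,dt-D(\sigma p+G)\,dW_t,\qquad p_0=0,
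\]
has a unique solution in $\sS^2(L^2)\cap\sL^2(H_0^1)$. The field $e^yp$ lies in the same space. To see this, solve the equation for $e^yp$, which has the same principal part and compactly supported data, and use uniqueness. It\^o's formula for $\langle p,w\rangle$ gives
\begin{equation}\label{dual}
E\int_0^\tau\big(a\,\Delta_\delta w+\langle G,D\zeta\rangle\big)dt=E\int_0^\tau\langle p,g\rangle\,dt.
\end{equation}

For $\re z\ge0$ put $\hat p(z)=\int_0^\infty e^{-zy}p(y)\,dy$ and $\tilde p(z)=\hat p(0)-\hat p(z)$. Then
\begin{equation}\label{decay}
|\hat p(z)|\le \frac{C\|e^yp\|_{H^1}}{1+|z|},\qquad |\tilde p(z)|\le C\|e^yp\|_{L^2}\,(1\wedge|z|).
\end{equation}
For $\nu\in(\frac12,1)$ and $\varphi\in(0,\frac\pi2]$ define
\[
I^\nu_\varphi(p)=\int_0^\infty|\tilde p(re^{\ii\varphi})|^2r^{-1-2\nu}dr,\qquad
J^\nu_\varphi(p)=\int_0^\infty|\hat p(re^{\ii\varphi})|^2r^{1-2\nu}dr,
\]
and $\cJ^\nu(p)=E\int_0^\tau J^\nu_{\pi/2}(p_t)\,dt$. These quantities are finite by \eqref{decay}.

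Write $s=\nu-\frac12$. Up to a constant, $J^\nu_{\pi/2}(p)$ is the squared norm of the zero extension of $p$ in the homogeneous space $\dot H^{-s}(\bR)$. Hence
\begin{equation}\label{pair}
\Big|E\int_0^\tau\langle p,g\rangle\,dt\Big|\le C\,\cJ^{s+1/2}(p)^{1/2}\,\|g\|_{\bH^s}.
\end{equation}
We also have, for $p$ and likewise for $G$,
\begin{equation}\label{ray}
J^\nu_\varphi\le C_\varphi\, J^\nu_{\pi/2}.
\end{equation}
Indeed, $z^{-s}\hat p(z)$ is the Laplace transform of the Riemann--Liouville integral $P$ of $p$ of order $s$, and $\pi\|P\|_{L^2}^2=J_{\pi/2}^\nu(p)$ by Plancherel's theorem. For $\varphi<\pi/2$ we have $|\hat P(re^{\ii\varphi})|\le\int_0^\infty e^{-ry\cos\varphi}|P(y)|\,dy$. Since the real Laplace transform is bounded on $L^2(0,\infty)$, \eqref{ray} follows.

\medskip\noindent\textbf{Step 2: An identity along rays.} Testing the equation for $p$ against $1-e^{-zy}$ gives
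\begin{equation}\label{Lap}
d\tilde p(z)=U(z)\,dt+z\big(\sigma\hat p(z)+\hat G(z)\big)dW_t,\qquad U(z)=-\alpha z^2\hat p(z)+a(1-e^{-\delta z})^2.
\end{equation}
Observe that
\[
\overline{\tilde p(z)}\,U(z)=\hat p(0)U(z)+\alpha z^2|\hat p(z)|^2-a\,\overline{\hat p(z)}\,(1-e^{-\delta z})^2 .
\]
The function $U$ is holomorphic, real on the real axis, and $O(|z|\wedge|z|^2)$ in the closed right half-plane. Cauchy's theorem for $U(z)z^{-1-2\nu}$ therefore gives
\[
\int_0^\infty U(re^{\ii\varphi})\,r^{-1-2\nu}dr=e^{2\ii\nu\varphi}\int_0^\infty U(r)\,r^{-1-2\nu}dr.
\]
Apply It\^o's formula to $|\tilde p(re^{\ii\varphi})|^2$, take expectations, and integrate against $r^{-1-2\nu}dr$. All integrals converge absolutely by \eqref{decay}. The result is
\begin{equation}\label{key}
E\,I^\nu_\varphi(p_t)=\cos(2\nu\varphi)\,b^\nu_t+E\int_0^t\Big[2\alpha\cos(2\varphi)J^\nu_\varphi(p)+J^\nu_\varphi(\sigma p+G)\Big]dt'+R^\nu_\varphi(t).
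\end{equation}
Here
\[
b_t^\nu=2E\int_0^t\hat p(0)\int_0^\infty U(r)r^{-1-2\nu}\,dr\,dt'
\]
is a real number that \emph{does not depend on $\varphi$}. The remainder satisfies
\[
|R^\nu_\varphi(t)|\le 8E\int_0^\tau|a|\int_0^\infty|\hat p(re^{\ii\varphi})|\,(1\wedge\delta r)^2\,r^{-1-2\nu}\,dr\,dt'.
\]
If $\max\{\frac12,2\nu-1\}<\nu'\le\nu$, then
\[
\int_0^\infty(1\wedge\delta r)^4r^{-3-4\nu+2\nu'}dr=C\delta^{2+4\nu-2\nu'}<\infty.
\]
The Cauchy--Schwarz inequality and \eqref{ray} thus give
\begin{equation}\label{rem}
|R^\nu_\varphi(t)|\le C\|a\|_2\,\delta^{1+2\nu-\nu'}\cJ^{\nu'}(p)^{1/2}.
\end{equation}
The choice $\nu'=\nu$ is always allowed.

\medskip\noindent\textbf{Step 3: Below the critical exponent.} Let $\frac12<\nu<\nu_*$ and choose $\varphi\in(\vartheta,\frac{\pi}{4\nu})$. Then $\cos(2\nu\varphi)>0>\cos(\pi\nu)$. Both $\cos2\varphi$ and $\cos\pi$ are smaller than $-\varrho$. By Young's inequality, at each of the angles $\varphi$ and $\pi/2$ the bracket in \eqref{key} is at most $-cJ(p)+CJ(G)$, with $J$ taken at that angle.

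Multiply \eqref{key} at the angle $\varphi$ by $|\cos\pi\nu|$, multiply it at the angle $\pi/2$ by $\cos(2\nu\varphi)$, and add. The terms containing $b^\nu_\tau$ cancel, and the left side is nonnegative. Using \eqref{ray} and \eqref{rem}, we obtain
\begin{equation}\label{sub}
\cJ^\nu(p)\le C\cJ^\nu(G)+C\|a\|_2^2\,\delta^{2+2\nu}.
\end{equation}

Take $a=0$ and $\nu=s+\frac12$. By \eqref{dual}, \eqref{pair} and \eqref{sub}, the functional $G\mapsto E\int_0^\tau\langle G,D\zeta\rangle dt$ has norm at most $C\|g\|_{\bH^s}$ with respect to $\sL^2(\dot H^{-s}(\bR))$. Hence $D\zeta$ is the restriction to $(0,\infty)$ of an element of $\sL^2(\dot H^s(\bR))$ obeying the same bound. Together with the $\cH^1$ estimate, this gives $\|D\zeta\|_{\bH^s}\le C\|g\|_{\bH^s}$.

Since $w$ and $\zeta$ vanish at $0$, their odd extensions lie in $\cH^1$ over $\bR$. They solve $-dw=[\alpha D^2w+g']dt-\zeta\,dW_t$ there, where $g'\in\sL^2(H^s(\bR))$ is the odd extension of $g+\sigma^*D\zeta$. Lemma \ref{A-lin}(b) proves (i).

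\medskip\noindent\textbf{Step 4: The critical estimate.} Assume the hypotheses of (ii), and take $G=0$. The bracket in \eqref{key} now vanishes at $\varphi=\vartheta$. For $\nu=\nu_*$ the coefficient of $b^\nu_t$ vanishes as well. Choose $\nu'<\nu_*$ admissible in \eqref{rem}, and apply \eqref{sub} with exponent $\nu'$. This gives
\begin{equation}\label{crit}
\sup_{t\le\tau}E\,I^{\nu_*}_\vartheta(p_t)\le C\delta^{1+2\nu_*-\nu'}\delta^{1+\nu'}=C\delta^{2+2\nu_*}.
\end{equation}

Next let $\nu=s+\frac12\in(\nu_*,1)$. Since $\cos(2\nu\vartheta)\ne0$, the identity \eqref{key} at $\vartheta$ bounds $|b_\tau^\nu|$ by $C(EI^\nu_\vartheta(p_\tau)+|R^\nu_\vartheta(\tau)|)$. At $\pi/2$ it gives $c\cJ^\nu(p)\le|b^\nu_\tau|+|R^\nu_{\pi/2}(\tau)|$. By \eqref{rem},
\begin{equation}\label{super}
\cJ^\nu(p)\le C\,E\,I^\nu_\vartheta(p_\tau)+C\delta^{2+2\nu}.
\end{equation}
Split the integral $I^\nu_\vartheta(p_\tau)$ at a point $r_0\in(0,1)$. By \eqref{crit}, the part over $r\ge r_0$ has expectation at most $Cr_0^{2\nu_*-2\nu}\delta^{2+2\nu_*}$.

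For the other part, insert $\hat p(z)=\hat p(0)-\tilde p(z)$ in \eqref{Lap}. Gronwall's inequality gives
\[
E|\tilde p_\tau(z)|^2\le C|z|^2\Big(E\int_0^\tau\hat p_t(0)^2dt+\delta^4\Big),\qquad |z|\le1.
\]
Averaging $\hat p(0)=\hat p(z)+\tilde p(z)$ over $z=re^{\ii\vartheta}$, $1\le r\le2$, shows that $\hat p(0)^2\le CJ^\nu_\vartheta(p)+CI^{\nu_*}_\vartheta(p)$. The part over $r\le r_0$ therefore has expectation at most
\[
Cr_0^{2-2\nu}\big(\cJ^\nu(p)+\delta^{2+2\nu_*}\big).
\]
For a small fixed $r_0$, the first term is absorbed by the left side of \eqref{super}. Hence $\cJ^\nu(p)\le C\delta^{2+2\nu_*}$. Now \eqref{dual} and \eqref{pair} prove (ii), on taking the supremum over $a$.
\end{proof}

\section{Upper and lower bounds for linear Neumann problems}

From now on $\alpha$ and $\sigma$ are as in Assumption \ref{ass}. Let $\mathsf b,\mathsf c,\mathsf e$ be predictable and bounded in $H^2_{ul}$, uniformly in $(\omega,t)$. Consider
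\begin{equation}\label{Neu}
\left\{\begin{aligned}
-dv&=[\alpha D^2v+\sigma^*D\psi+\mathsf bDv+\mathsf cv+\mathsf e^*\psi+f]\,dt-\psi\,dW_t,\\
Dv_t(0)&=0,\qquad v_\tau=0 .
\end{aligned}\right.
\end{equation}
We write $v=\cS f$ for the first component of the solution in $\cH^1$. The normalized oscillation of $Dv$ at scale $2^{-j}$ is
\[
Y_j(v)=2^{j(1+\nu_*)}\Delta_{2^{-j}}Dv,\qquad j\ge1.
\]

\subsection{Upper bounds}

\begin{thm}\label{thm-N}
\begin{enumerate}[(i)]
\item If $k=1$ or $2\le k<\frac32+\nu_*$, then
\[
\|(v,\psi)\|_{\cH^k}\le C\|f\|_{\bH^{k-1}},\qquad \|(v,\psi)\|_{\cM^k}\le C\|f\|_{\sM^2(H^{k-1})}.
\]
\item If (A3) holds and $\nu_*-\frac12<s<\frac12$, then $\sup_{j}\|Y_j(\cS f)\|_2\le C\|f\|_{\bH^{1+s}}$.
\end{enumerate}
The constants depend on $\mathsf b,\mathsf c,\mathsf e$ only through their bounds in $H^2_{ul}$.
\end{thm}

\begin{proof}
\textbf{Step 1:} The $\cH^1$ estimate is Lemma \ref{A-lin}(a). Let $f\in\bH^{1+s}$ with $0\le s<\frac12$. All norms in Steps 1 and 2 are bounded by $C\|f\|_{\bH^{1+s}}$. As in \cite{BQ}, the pair $(w,\zeta)=(Dv,D\psi)$ is a weak solution of \eqref{Dir} with the variable coefficients $\alpha,\sigma$ and the source
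\[
g_1=D\alpha\,Dw+D\sigma^*\zeta+D(\mathsf bDv+\mathsf cv+\mathsf e^*\psi+f)\in\bH^0.
\]
By Lemma \ref{A-lin}(a), $(w,\zeta)\in\cH^1$. This is the $\cH^2$ estimate for $(v,\psi)$, and it implies $g_1\in\bH^s$.

\medskip\noindent\textbf{Step 2:} Let $\varpi(y)=\tanh y$. The functions $\varpi w$, $D(\varpi w)$ and $\varpi\zeta$ vanish at $0$. So the zero extension of $(\varpi w,\varpi\zeta)$ lies in $\cH^1$ over $\bR$. It solves the equation on $\bR$ with coefficients $\alpha,\sigma$ and source
\[
1_{\cD}\big(\varpi g_1-2\alpha\varpi'Dw-\alpha\varpi''w-\varpi'\sigma^*\zeta\big)\in\sL^2(H^s(\bR)).
\]
Lemma \ref{A-lin}(b) shows that $\varpi D^2w$ and $\varpi D\zeta$ belong to $\bH^s$. The quotients $(\alpha-\alpha(0))/\varpi$ and $(\sigma-\sigma(0))/\varpi$ are bounded and Lipschitz. Therefore
\[
g=g_1+(\alpha-\alpha(0))D^2w+(\sigma-\sigma(0))^*D\zeta\in\bH^s.
\]
The pair $(w,\zeta)$ solves \eqref{Dir} with coefficients $\alpha_t(0),\sigma_t(0)$ and source $g$. Theorem \ref{thm-D} gives (ii) and the remaining $\cH^k$ estimates.

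\medskip\noindent\textbf{Step 3:} For $F\in\sF_t$, the solution with source $1_F1_{(t,\tau]}f$ equals $1_F(v,\psi)$ on $[t,\tau]$. Since $F$ is arbitrary, the $\cH^k$ estimate implies
\[
\|v_t\|_{H^k}^2+E\Big[\int_t^\tau\big(\|v_r\|^2_{H^{k+1}}+\|\psi_r\|_{H^k}^2\big)dr\,\Big|\,\sF_t\Big]\le CE\Big[\int_t^\tau\|f_r\|^2_{H^{k-1}}dr\,\Big|\,\sF_t\Big].
\]
By continuity this holds for all $t$ simultaneously, which is the $\cM^k$ estimate.
\end{proof}

\subsection{A lower bound with smooth bounded sources}

The next result shows that Theorem \ref{thm-N}(ii) is attained on average over arbitrarily many scales, on any given predictable set of positive measure.

\begin{prop}\label{prop-low}
Assume (A3) and $\mathsf e=0$. Let $A\subset\Omega\times[0,\tau]$ be predictable with $|A|>0$. There are $c_A>0$, an integer $j_0$, and a bounded set $\mathbb B\subset\bX$ of fields vanishing outside $[0,\tau]\times[0,3]$, with the following property. For every $n\ge1$ some $\ell\in\mathbb B$ satisfies
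\[
\frac1n\sum_{j=j_0+1}^{j_0+n}E\int_0^\tau1_A|Y_j(\cS\ell)|\,dt\ge c_A.
\]
\end{prop}

\begin{proof}
Write $\nu=\nu_*$, and fix $s\in(\nu-\frac12,\frac12)$.

\medskip\noindent\textbf{Step 1: A kernel.} For $x,y\ge0$ put $z=e^{\ii\vartheta}x+e^{-\ii\vartheta}y$. Then $|\arg z|\le\vartheta$, and $|z|$ is comparable to $x+y$. Define
\[
\mathsf H(x,y)=\frac{\re(e^{\ii\vartheta}z^{2\nu+1})}{2\nu+1},\qquad h=\partial_y\mathsf H=\re z^{2\nu}.
\]
The function $\mathsf H$ is $C^2$ on the closed quadrant. By \eqref{angle},
\begin{equation}\label{harm}
(\alpha_0\partial_x^2+\alpha_0\partial_y^2+|\sigma_0|^2\partial_x\partial_y)\mathsf H=0,\qquad \mathsf H(0,y)=0,\qquad h(x,0)=0.
\end{equation}
Moreover,
\[
\partial_y^2h=2\nu(2\nu-1)|z|^{2\nu-2}\cos\big(2\vartheta+(2-2\nu)\arg z\big).
\]
For $x>0$ the argument of the cosine lies in $(\frac\pi2,4\vartheta-\frac\pi2]\subset(\frac\pi2,\frac{3\pi}2)$. So $h(x,\cdot)$ is strictly concave. By homogeneity and $h(x,0)=0$,
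\begin{equation}\label{conc}
2h(x,\delta)-h(x,2\delta)\ge c\,\delta^{2\nu}1_{[\delta,2\delta]}(x),\qquad x\ge0.
\end{equation}

Take a smooth $\chi:\cD\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\begin{align*}
\Phi_t(x,y)&=(\tau-t)\chi(x)\chi(y)\mathsf H(x,y),\\
\Psi_t(x,y)&=-\big(\partial_t+\alpha_0\partial_x^2+\alpha_t(y)\partial_y^2+\sigma_t^*(y)\sigma_0\,\partial_x\partial_y+\mathsf b_t(y)\partial_y+\mathsf c_t(y)\big)\Phi_t(x,y).
\end{align*}
The quotients $(\alpha-\alpha_0)/y$ and $(\sigma-\sigma_0)/y$ are bounded in $C_b^2$. In view of \eqref{harm}, $\Psi$ is therefore a finite sum of products of two factors. The first is a predictable function of $y$, bounded in $H^2_{ul}$. The second is a deterministic function $F(x,y)$, supported in $[0,2]^2$ and smooth away from the origin, with $|\partial_y^lF|\le C(x+y)^{2\nu-l}$ for $l\le2$.

Since $y^{2\nu-2}$ is integrable near $0$, dominated convergence shows that $x\mapsto F(x,\cdot)$ is continuous into $W^{2,1}(\cD)$. This space embeds in $H^{1+s}$ because $s<\frac12$. Let $V$ be the closure of $C_c^\infty([0,3))$ in $H^{1+s}$. Let $\mathbb K$ be the separable Banach space of continuous maps $\cD\to V$ that vanish at infinity. We have shown that $\Psi\in\sL^\infty(\mathbb K)$.

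\medskip\noindent\textbf{Step 2: Explicit solutions.} Let $\eps>0$ be small and put $t_i=i\eps^2$ for the integers $i\ge0$ with $t_i<\tau$. For $t\ge t_i$ let
\[
X_t^i=\eps+\sigma_0(W_t-W_{t_i})+\bar\sigma_0(B_t-B_{t_i}),
\]
and let $T_i$ be the first zero of $X^i$. Define random measures and their masses by
\[
m^i_t(\phi)=E\big[\phi(X^i_t)1_{\{t<T_i\}}\,\big|\,\sF_T\big],\qquad M^i_t=m_t^i(1),
\]
with $m^i_t=0$ for $t<t_i$. The measure $m^i_t$ depends only on the increments of $W$ over $[t_i,t]$. Its mass is nonincreasing for $t\ge t_i$.

Let $m^i_t$ act on the variable $x$, and set
\[
v^i_t=m^i_t(\Phi_t),\qquad \psi^i_t=\sigma_0\,m^i_t(\partial_x\Phi_t),\qquad f^i_t=m^i_t(\Psi_t).
\]
Apply It\^o's formula to $\Phi_t(X^i_{t\wedge T_i},y)$ and condition on $\sF_T$. As $\Phi_t(0,y)=0$, we obtain
\[
dv^i_t=m^i_t(\partial_t\Phi_t+\alpha_0\partial_x^2\Phi_t)\,dt+\psi^i_t\,dW_t,\qquad t\ge t_i.
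\]
Also $Dv^i_t(0)=0$ and $v^i_\tau=0$. Thus $(v^i,\psi^i)$ is an $\cH^1$ solution of \eqref{Neu} on $[t_i,\tau]$ with source $f^i$. By uniqueness, $\cS f^i=v^i$ on that interval. With $\delta=2^{-j}$, \eqref{conc} gives
\begin{equation}\label{single}
Y_j(\cS f^i)_t\ge c(\tau-t)\,\delta^{\nu-1}m^i_t([\delta,2\delta]),\qquad t\ge t_i.
\end{equation}

\medskip\noindent\textbf{Step 3: Superposition with random signs.} Two copies of $X^i$ that are conditionally independent given $W$ have correlation $\varrho$. By Lemma \ref{A-wedge}, $E(M^i_t)^2=\Gamma((t-t_i)/\eps^2)$, where $\Gamma$ is nonincreasing and $\Gamma(r)\le C(1+r)^{-\nu}$. Put
\[
\Sigma_t(r)=\eps^{2-2\nu}\sum_{t-r\le t_i\le t}(M_t^i)^2.
\]
We bound its second moment as in the study of Brownian cone points \cite{Ev}. For $t_i\le t_{i'}\le t$ we have $M^i_t\le M^i_{t_{i'}}$, and $M^i_{t_{i'}}$ is independent of $M^{i'}_t$. Hence, for $r\ge\eps^2$,
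\begin{equation}\label{mom}
E\,\Sigma_t(r)^2\le2\eps^{4-4\nu}\Big(\sum_{0\le l\le r/\eps^2}\Gamma(l)\Big)^2\le Cr^{2-2\nu}.
\end{equation}

Let $\varsigma_i$ be independent symmetric signs on an auxiliary probability space. Write $E_\varsigma$ for the expectation over the signs and $\bE=E_\varsigma E$. Define
\[
m_t=\eps^{1-\nu}\sum_i\varsigma_im^i_t,\qquad f_t=m_t(\Psi_t)=\eps^{1-\nu}\sum_i\varsigma_if^i_t.
\]
Let $\delta=2^{-j}$ and $t\in[\delta^2,\tau]$. Apply Khintchine's inequality, and keep in the square function only the indices with $\delta^2/2\le t-t_i\le\delta^2$. By \eqref{single},
\[
E_\varsigma|Y_j(\cS f)_t|\ge c(\tau-t)R_t^{1/2},\qquad R_t=\Big(\frac\eps\delta\Big)^{2-2\nu}\sum_{\delta^2/2\le t-t_i\le\delta^2}m^i_t([\delta,2\delta])^2.
\]
If $\eps\le\eps_0\delta$ for a small constant $\eps_0$, then $ER_t\ge c$ by Lemma \ref{A-wedge}, and $ER_t^2\le C$ by \eqref{mom}. H\"older's inequality gives $ER_t^{1/2}\ge c$.

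Let $A_t$ be the section of $A$ at time $t$. Since $R_t$ is independent of $\sF_{t-\delta^2}$,
\[
E\big[1_{A_t}R_t^{1/2}\big]\ge c\,\bP(A_t)-C\big\|1_{A_t}-\bP(A_t\,|\,\sF_{t-\delta^2})\big\|_{L^2(\Omega)}.
\]
The last norm does not depend on $\eps$, and it tends to $0$ with $\delta$ by martingale convergence. Integrating in $t$, we find $c_A>0$ and $j_0$ such that
\begin{equation}\label{lowf}
\bE\int_0^\tau1_A|Y_j(\cS f)|\,dt\ge2c_A\qquad\text{whenever }j>j_0\text{ and }\eps\le\eps_02^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 4: Smoothing uniformly in $\eps$.} We claim that for every $\iota>0$ there is a bounded set $\mathbb B\subset\bX$ of fields vanishing outside $[0,\tau]\times[0,3]$ with the following property. For all small $\eps$ one can choose $\ell\in\mathbb B$, depending on $\eps$ and on the signs, so that
\begin{equation}\label{approx}
\bE\int_0^\tau\|\ell_t-f_t\|^2_{H^{1+s}}\,dt\le\iota^2.
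\end{equation}

For any $\Psi'\in\sL^4(\mathbb K)$, orthogonality of the signs and \eqref{mom} give
\[
\bE\int_0^\tau\|m_t(\Psi'_t)\|^2_{H^{1+s}}dt\le E\int_0^\tau\Sigma_t(\tau)\|\Psi'_t\|_{\mathbb K}^2\,dt\le C\|\Psi'\|^2_{\sL^4(\mathbb K)}.
\]
Consider the kernels $1_Fa(t)\phi(x)\phi_1(y)$ with $F\in\sF_{r'}$ and $a\in C_c^\infty((r',\tau))$ for some $r'\in[0,\tau)$, $\phi\in C_c^\infty([0,\infty))$ and $\phi_1\in C_c^\infty([0,3))$. Their span is dense in $\sL^4(\mathbb K)$. We may thus replace $\Psi$ by a finite sum of such kernels, chosen independently of $\eps$. It remains to approximate finitely many scalar processes $Z_t=m_t(\phi)$.

By \eqref{mom}, $\bE Z_t^4\le C$. We next show that
\begin{equation}\label{incr}
\bE|Z_t-Z_{t'}|^2\le Cr^{1-\nu}\qquad\text{if }0\le t-t'\le r\text{ and }\eps^2\le r\le1.
\end{equation}
The left side equals $\eps^{2-2\nu}\sum_iE|m_t^i(\phi)-m^i_{t'}(\phi)|^2$. The indices with $t'<t_i\le t$ contribute at most $CE\Sigma_t(r)\le Cr^{1-\nu}$. If $t_i\le t'$, then, since $\phi$ is bounded and Lipschitz,
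\[
|m^i_t(\phi)-m^i_{t'}(\phi)|\le C\big(|W_t-W_{t'}|+\sqrt r\big)M^i_{t'}+C(M^i_{t'}-M^i_t).
\]
By independence, the first term contributes at most $CrE\Sigma_{t'}(\tau)\le Cr$. For the second, use $(M^i_{t'}-M^i_t)^2\le(M^i_{t'})^2-(M^i_t)^2$. Let $l_0=\lceil r/\eps^2\rceil$, and let $r_1$ be the fractional part of $t'/\eps^2$. This contribution is at most
\[
C\eps^{2-2\nu}\sum_{l\ge0}\big[\Gamma(r_1+l)-\Gamma(r_1+l+l_0)\big]\le C\eps^{2-2\nu}\sum_{l<l_0}\Gamma(l)\le Cr^{1-\nu}.
\]
This proves \eqref{incr}.

Now truncate $Z$ at the levels $\pm K$, and convolve it in time with a smooth probability density supported in $(0,r)$. The resulting process $\tilde Z$ is adapted and smooth. Each of its derivatives has a deterministic bound that does not depend on $\eps$ or on the signs. For $\eps^2\le r$ we have $\bE|\tilde Z_t-Z_t|^2\le C(K^{-2}+r^{1-\nu})$. Let $\ell$ be the corresponding finite sum of the fields $1_Fa(t)\tilde Z_t\phi_1(y)$. Taking $K$ large and $r$ small proves the claim.

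Finally, choose $\iota$ so small that \eqref{lowf}, \eqref{approx} and Theorem \ref{thm-N}(ii) give
\[
\bE\int_0^\tau1_A|Y_j(\cS\ell)|\,dt\ge c_A
\]
for $j>j_0$ and all small $\eps\le\eps_02^{-j}$. This choice fixes $\mathbb B$, independently of $n$. Given $n$, take $\eps$ small enough for $j=j_0+1,\dots,j_0+n$, and average over these $j$. Some realization of the signs gives at least the mean value.
\end{proof}

\section{Regularity of the value function}

\subsection{Proof of Theorem \ref{main}(i)}

For integers $n\ge0$ let $\theta_n(y)=\frac12(\theta(y-n)+\theta(y+n))$. Then $\theta_0=\theta$, $\theta_n'(0)=0$, and $\theta_n\ge\frac14$ on $[n,n+1]$. Uniformly in $n$, we have $\|\theta_n\|_{L^2}\le C$ and $|D^l\theta_n|\le C_l\theta_n$.

Let $\tau<T$. By Theorem \ref{A-EQW}, the pair $(\tau-t)\theta_n(u,\psi)$ lies in $\cH^1$. It solves an equation of the form \eqref{Neu} whose lower order coefficients are bounded in $C_b^2$, uniformly in $n$. The source is
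\[
f=\theta_n\big[u+(\tau-t)(\lambda+N(\cdot,u))\big].
\]
On $[0,\tau]$ the field $u$ is bounded above and below by positive constants. We apply Theorem \ref{thm-N}(i) three times. Since $\tau<T$ is arbitrary, the factor $\tau-t$ can be removed after each application.

First, $|f|\le C\theta_n$, so $\theta_n(u,\psi)$ is bounded in $\cM^1$ uniformly in $n$. Second, $|Df|\le C(\theta_n+|D(\theta_nu)|)$, so the same holds in $\cM^2$. In particular,
\begin{equation}\label{ul}
\esssup_\omega\,\sup_{t\le\tau}\|u_t\|_{H^2_{ul}}\le C,
\end{equation}
where $C$ depends on $\lambda$ only through a bound for its $C_b^2$ norm in $y$. Third, $Du$ is bounded by \eqref{ul}, so $|D^2f|\le C(\theta_n+|D^2(\theta_nu)|)$. Thus $f\in\sM^2(H^2)$, and $\theta(u,\psi)\in\cM^k$ for all $k<\frac32+\nu_*$. \qed

\subsection{Proof of Theorem \ref{main}(ii)}

The positive assertions follow from part (i) and Sobolev's embedding theorem. For the negative ones, write $u[\lambda]$ for the solution with coefficient $\lambda$, and put $Q(v)=\sum_{j\ge1}Y_j(v)^2$.

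\medskip\noindent\textbf{Step 1: Reduction to $Q=\infty$.} Let $w=Du_t$, so that $w(0)=0$. If $u_t\in C^{2+\nu}([0,b])$ with $\nu_*<\nu<1$, then $\Delta_\delta w=O(\delta^{1+\nu})$, and $Q(u_t)<\infty$. Suppose instead that $u_t\in H^{5/2+\nu_*}(0,b)$. For $2\delta\le b$,
\[
|\Delta_\delta w|^2=\Big|\int_0^{2\delta}\big(y\wedge(2\delta-y)\big)D^2w\,dy\Big|^2\le2\delta\int_0^{2\delta}y^2|D^2w|^2dy.
\]
Summing over dyadic $\delta$ and using Hardy's inequality, we get
\[
\sum_{2^{1-j}\le b}Y_j(u_t)^2\le C\int_0^by^{1-2\nu_*}|D^2w|^2dy\le C\|D^2w\|^2_{H^{\nu_*-1/2}(0,b)}<\infty.
\]
So it suffices to show that the zero set of
\[
\Xi(\lambda)=E\int_0^T\exp\big(-Q(u_t[\lambda])\big)dt
\]
is a dense $G_\delta$ subset of $\bX_+$.

\medskip\noindent\textbf{Step 2: Upper semicontinuity.} The optimal inventory started at $x=1$ stays in $[0,1]$. Using the optimal strategy for each of $\lambda,\lambda'$ as a competitor for the other in \eqref{cost}, we obtain
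\begin{equation}\label{Lip}
\sup_y|u_t[\lambda']-u_t[\lambda]|\le T\,\esssup_\omega\sup_{r\ge t,\ y\ge0}|\lambda'_r(y)-\lambda_r(y)|.
\end{equation}
Let $\lambda_n\to\lambda$ in $\bX_+$. By \eqref{ul} and \eqref{Lip}, $Du[\lambda_n]\to Du[\lambda]$ uniformly on $[0,\tau]\times\cD$ for every $\tau<T$. Fatou's lemma gives $\liminf_nQ(u_t[\lambda_n])\ge Q(u_t[\lambda])$. By dominated convergence,
\begin{equation}\label{usc}
E\int_0^T\Big(e^{-Q(u_t[\lambda_n])}-e^{-Q(u_t[\lambda])}\Big)^+dt\longrightarrow0.
\end{equation}
Thus $\Xi$ is upper semicontinuous, and $\{\Xi=0\}=\bigcap_n\{\Xi<1/n\}$ is a $G_\delta$ set. By Baire's theorem the continuity points of $\Xi$ are dense in $\bX_+$. It remains to show that $\Xi$ is discontinuous wherever it is positive.

\medskip\noindent\textbf{Step 3: Discontinuity.} Suppose that $\Xi(\lambda)>0$, and write $u=u[\lambda]$. For some $\tau<T$ and $M<\infty$, the predictable set
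\[
A=\{(\omega,t):t\le\tau,\ Q(u_t)\le M\}
\]
has positive measure. Let $\cS$ correspond to $\mathsf b=\beta$, $\mathsf c=\partial_uN(\cdot,u)$ and $\mathsf e=0$. These coefficients are admissible by (A2) and \eqref{ul}. Proposition \ref{prop-low}, applied with $n^3$ scales, gives fields $\ell_n\in\mathbb B$. Since $\mathbb B$ is bounded, $\lambda_n=\lambda+\ell_n/n$ converges to $\lambda$ and lies in $\bX_+$ for large $n$.

Put $v_n=n(u[\lambda_n]-u)$. By \eqref{Lip}, $v_n$ is bounded uniformly in $n$ and vanishes at time $\tau$. It satisfies \eqref{Neu} with source $\ell_n$ and with $\mathsf c$ replaced by
\[
\mathsf c_n=\int_0^1\partial_uN\big(\cdot,u+rv_n/n\big)\,dr.
\]
The functions $\mathsf c_n$ are uniformly bounded in $H^2_{ul}$, and $|\mathsf c_n-\mathsf c|\le C/n$. The field $v_n$ coincides with the $\cH^1$ solution of this linear problem. Indeed, after multiplication by $\theta$ both are $\cH^1$ solutions of one equation of the form \eqref{Neu}. Hence $\|v_n\|_{\bH^2}\le C$ and
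\[
v_n=\cS\ell_n+\cS\big((\mathsf c_n-\mathsf c)v_n\big).
\]
The field $(\mathsf c_n-\mathsf c)v_n$ is $O(1/n)$ in $\bH^0$ and bounded in $\bH^2$. By interpolation it tends to $0$ in $\bH^{1+s}$ for every $s<\frac12$. Theorem \ref{thm-N}(ii) now shows that, for large $n$, the process
\[
Z_n=n^{-3}\sum_{j=j_0+1}^{j_0+n^3}|Y_j(v_n)|
\]
satisfies $E\int_0^\tau1_AZ_n\,dt\ge c_A/2$ and $\|Z_n\|_2\le C$.

Let $c'=c_A/(4\tau)$ and $A^n=A\cap\{Z_n\ge c'\}$. By the Cauchy--Schwarz inequality, $|A^n|\ge c''>0$ for all large $n$. On $A^n$ we have $Q(v_n)\ge n^3c'^2$. The triangle inequality in $\ell^2$ gives
\[
Q(u_t[\lambda_n])^{1/2}\ge c'\sqrt n-\sqrt M\qquad\text{on }A^n.
\]
Together with \eqref{usc}, this yields $\limsup_n\Xi(\lambda_n)\le\Xi(\lambda)-c''e^{-M}$. \qed

\begin{cor}\label{cor-D}
Let $\alpha,\sigma$ be constants with $0<|\sigma|^2=2\varrho\alpha<2\alpha$. There is $g\in\bX$, vanishing outside $[0,\tau]\times[0,3]$, for which the solution of \eqref{Dir} has the following property. For a.e.\ $(\omega,t)\in\Omega\times[0,\tau]$, $w_t\in H^r$ if and only if $r<\frac32+\nu_*$.
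\end{cor}

\begin{proof}
Choose a constant $\bar\sigma$ with $|\bar\sigma|^2=2\alpha-|\sigma|^2$, and take $\mathsf b=\mathsf c=\mathsf e=0$ in \eqref{Neu}. Consider the closed subspace of $\bX$ consisting of the fields that vanish outside $[0,\tau]\times[0,3]$. By Theorem \ref{thm-N}(i), $\cS$ is continuous from this subspace into $\sS^\infty(H^2)$. Steps 2 and 3 above therefore apply on $[0,\tau]$ to $\ell\mapsto\cS\ell$, with $v_n=\cS\ell_n$. They give $\ell$ with $Q(\cS\ell)=\infty$ almost everywhere. Take $g=D\ell$ and $w=D\cS\ell$. Step 1 and Theorem \ref{thm-D}(i) complete the proof.
\end{proof}

Since $\nu_*\downarrow\frac12$ as $\varrho\uparrow1$, the order $2$ in the theorem of Du and Tang \cite{DT} is the largest Sobolev order that holds for all superparabolic Dirichlet problems with smooth data.

\subsection{Proof of Theorem \ref{main}(iii)}

Let $t_0=T/2$, and take a nonnegative $a\in C_c^\infty((t_0,T))$ that is not identically zero. For an event $F\in\sF_{t_0}$ to be chosen, put
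\[
\lambda_t(y)=1+1_F\,a(t)\tanh y,\qquad y\ge0.
\]
Then $\lambda\in\bX_+$. Let $X=\sigma W+\bar\sigma B$, and let $T_y$ be the first zero of $y+X$. The factor started at $y$ is
\[
y_t^y=X_t+\max\Big\{y,-\min_{r\le t}X_r\Big\}.
\]
It is Lipschitz in $y$, with derivative $1_{\{t<T_y\}}$ almost everywhere.

\medskip\noindent\textbf{Step 1:} Let $y<y'$, and let $x,x'$ be the corresponding optimal inventories started at $1$. Put $d_t=\lambda_t(y^{y'}_t)-\lambda_t(y_t^y)\ge0$. Exchanging the two strategies in \eqref{cost} gives
\[
E\int_0^T|x'_t|^qd_t\,dt\le u_0(y')-u_0(y)\le E\int_0^T|x_t|^qd_t\,dt.
\]
We have $|x_t|\le1$. If $\Pi$ has no points, then $x'_t\ge c$ on the support of $a$, by Theorem \ref{A-EQW}. That event has positive probability and is independent of $(W,B)$. Dividing by $y'-y$ and letting $y'\downarrow y>0$, we obtain
\begin{equation}\label{two}
c\,E[1_FK_y]\le\frac{Du_0(y)}y\le E[1_FK_y],
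\end{equation}
where
\[
K_y=\frac1y\,E\Big[\int_{t_0}^Ta(t)\tanh'(y+X_t)1_{\{t<T_y\}}\,dt\,\Big|\,\sF_{t_0}\Big].
\]

\medskip\noindent\textbf{Step 2:} For $0<y\le1$, the reflection principle gives $c\le EK_y\le C$ and $\bP(T_y>t_0,\,X_{t_0}\le0)=O(y^3)$. By Lemma \ref{A-MM} and Brownian scaling, $y^{-1}\bP(T_y>t_0,\,X_{t_0}>0\,|\,\sF_{t_0})\to0$ in probability as $y\downarrow0$. Hence $K_y\to0$ in probability.

We can therefore choose $y_n\downarrow0$ inductively so that the events $F_n=\{K_{y_n}>1/n\}$ satisfy $E[1_{F_n}K_{y_l}]\le2^{-n}$ for all $l<n$. The events $F_n'=F_n\setminus\bigcup_{l>n}F_l$ are disjoint, and
\[
E\big[1_{\Omega\setminus F_n'}K_{y_n}\big]\le n^{-1}+2^{-n}.
\]
Let $F=\bigcup_nF'_{2n}$. Then $E[1_FK_{y_n}]$ tends to $0$ along odd $n$, and is at least $c-o(1)$ along even $n$. The assertion follows from \eqref{two}. \qed

\appendix
\section{Known results on BSPDEs}

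\begin{thm}[{\cite[Theorem 2.1(i),(ii)]{EQW}}]\label{A-EQW}
Under (A1), equation \eqref{HJB} has a strong solution with $(\theta u,\theta\psi)\in\cM^1$ on $[0,\tau]$ for every $\tau<T$. It satisfies
\[
c_0(T-t)^{1-q}\le u_t(y)\le C_0(T-t)^{1-q},
\]
where $c_0,C_0>0$ depend only on $q,\kappa_0,\Lambda,T,\mu(\cZ)$. The value function of \eqref{cost} is $u_t(y)|x|^q$. An optimal feedback is
\[
\xi_t=\Big(\frac{u_t(y_t)}{\eta_t(y_t)}\Big)^{q^*-1}x_t,\qquad \hat\xi_t(z)=\frac{u_t(y_t)^{q^*-1}}{\gamma_t(y_t,z)^{q^*-1}+u_t(y_t)^{q^*-1}}\,x_{t-}.
\]
\end{thm}

\begin{lem}\label{A-lin}
Consider the equation in \eqref{Neu} with zero terminal value and bounded predictable coefficients. Suppose that $\alpha,\sigma$ are uniformly Lipschitz in $y$, and that $2\alpha-|\sigma|^2$ is bounded below by a positive constant.
\begin{enumerate}[(a)]
\item On $\cD$, with the zero Dirichlet or Neumann condition, each $f\in\bH^0$ gives a unique solution in $\cH^1$, with norm at most $C\|f\|_{\bH^0}$. The same holds on each interval $[t,\tau]$. In the Dirichlet case $\psi(0)=0$, and uniqueness holds among weak solutions in $\sL^2(H_0^1)\times\bH^0$.
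\item On $\bR$, let $\mathsf b=\mathsf c=\mathsf e=0$ and $f\in\sL^2(H^s(\bR))$ with $0\le s\le1$. The unique solution in $\cH^1$ lies in $\cH^{1+s}$, with norm at most $C\|f\|_{\sL^2(H^s(\bR))}$.
\end{enumerate}
\end{lem}

The Dirichlet case is \cite[Lemma 2.3 and Theorem 3.1]{DT}. The Neumann case is \cite[Theorem 4.2]{EQW} for $f\in\sM^2(L^2)$. It extends to $\bH^0$ by density, using the energy estimate of \cite[Proposition 4.1]{EQW} with expectations in place of conditional expectations, as in \cite[Proposition 3.1]{BQ}. For (b), the cases $s=0,1$ are in \cite{DM}. The intermediate cases follow by interpolation and It\^o's formula in $H^{1+s}(\bR)$.

\section{Known results on Brownian motion}

\begin{lem}\label{A-wedge}
Let $X,X'$ be Brownian motions with variance rate $2\alpha_0$ and correlation $\varrho\in(0,1)$, both started at $\eps>0$. Let $S$ be the first time at which one of them vanishes. Then $\Gamma(r)=\bP(S>r\eps^2)$ does not depend on $\eps$, and $\Gamma(r)\le C(1+r)^{-\nu_*}$. Moreover, there are $c,\eps_0>0$ such that
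\[
\bP\big(S>t;\ X_t,X'_t\in[\delta,2\delta]\big)\ge c(\eps/\delta)^{2\nu_*}\qquad\text{for }\eps\le\eps_0\delta,\quad \delta^2/2\le t\le\delta^2.
\]
\end{lem}

Indeed, $e^{\ii\vartheta}X+e^{-\ii\vartheta}X'$ is a multiple of a planar Brownian motion, started on the bisector of a wedge of opening $2\vartheta$. In polar coordinates measured from one side, the killed transition density of standard planar Brownian motion in this wedge is
\[
\frac1{\vartheta t}\,e^{-(r^2+r'^2)/2t}\sum_{n\ge1}\mathrm I_{2n\nu_*}\Big(\frac{rr'}t\Big)\sin(2n\nu_*\varphi)\sin(2n\nu_*\varphi'),
\]
where $\mathrm I$ is the modified Bessel function; see \cite{BS,Sp}. As $r\downarrow0$, the term $n=1$ is of order $r^{2\nu_*}$ and dominates the sum. Both bounds follow by scaling.

\begin{lem}[{\cite[Theorem 1.1]{MM}}]\label{A-MM}
Let $B',W'$ be independent standard Brownian motions, let $x>0$ and let $b\ne0$. There is a constant $\gamma_b>1/2$ such that, almost surely as $t\to\infty$,
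\[
\bP\big(x+B'_r\ge bW'_r\text{ for all }r\le t,\ \ B'_t>bW'_t\ \big|\ W'\big)=t^{-\gamma_b+o(1)}.
\]
\end{lem}

\end{document}
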